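\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\usepackage[text={16cm,24cm}]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Prob}{\mathbf{P}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Capa}{Cap}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}{\overline{\pi}}
\newcommand{\lo}{\underline{\pi}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[Exceptional times for percolation games]{Exceptional times for percolation games on rooted Galton-Watson trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the percolation game on a rooted Galton-Watson tree whose trap, target and safe labels are resampled by independent Poisson clocks. We consider all offspring distributions and all parameters for which the game at a fixed time is almost surely not drawn. Among these games, \emph{exceptional times} at which draws appear exist precisely in the \emph{critical} ones, namely those of infinite expected duration. On regular and Poisson trees, these are the games on the phase boundary. For every critical game, almost surely on the event that the tree is infinite, the set of exceptional times has Hausdorff dimension $1/2$, and at each such time the drawn positions form a single infinite line of play. Critical percolation on a regular tree, by contrast, has no exceptional times. We also prove a functional scaling limit for critical games, under the law that averages over the tree. Conditioned on a long game at time $0$, the margin of victory converges to a uniformly shifted self-similar process of index $1/2$. This process does not depend on the offspring distribution or the parameters, and its increments follow Student's distribution with two degrees of freedom.
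\end{abstract}

\subjclass[2020]{60K35, 05C57, 60J80, 60G18, 28A78}
\keywords{percolation games; Galton-Watson trees; dynamical percolation; exceptional times; probability of draw; Hausdorff dimension; scaling limit}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection{Overview of the paper}
In a percolation game, two players move a token through a directed graph on which traps and targets have been placed at random, with densities $p$ and $q$. These games were studied on lattices by Holroyd, Marcovici and Martin \cite{HMM}. Karmakar, Podder, Roy and Sadhukhan \cite{KPRS} determined when they can be drawn on a Galton-Watson (GW) tree. For instance, on the tree $T_d$ in which every vertex has $d\ge2$ children, the probability of draw is $0$ exactly when
\begin{equation}\label{eq:regular}
(1-p-q)(1-q)^{d-1}\le (d+1)^{d-1}d^{-d}.
\end{equation}
Thus there are no draws on the phase boundary, just as there is no infinite cluster in critical percolation on $T_d$.

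We ask how stable this absence of draws is. Let every label be resampled at rate $1$, and let the game be solved afresh at every instant. Can there be random times at which it is drawn? For critical percolation on $T_d$, the corresponding question has a negative answer \cite{HPS}. For the game, the answer turns out to be positive. We settle the question for every GW tree and every pair $(p,q)$ at which the probability of draw is $0$, with no moment assumption. We then find the dimension of the set of exceptional times, the shape of the draws that occur at these times, and the process that describes how a long game evolves.

\subsection{A formal introduction to the dynamical games}\label{subsec:games}
Let $\chi$ be a probability distribution on $\mathbb N_0$ with $\chi(0)<1$ and generating function $G$. Let $T_\chi$ be the GW tree with offspring distribution $\chi$ and root $\phi$. Fix $p,q\ge0$ with $0<p+q<1$, and put $s=1-p-q$. Each vertex is independently a \emph{trap}, a \emph{target} or \emph{safe}, with probabilities $p$, $q$ and $s$.

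In the \emph{site percolation game}, the players alternately move a token from its current vertex to a child of that vertex. Moving to a target wins, moving to a trap loses, and a player who has no move loses. Both players see the whole labelled tree. As in \cite[\S3]{KPRS}, put $W_0=L_0=\emptyset$ and
\begin{equation}\label{eq:rules}
\begin{aligned}
v\in W_{n+1}&\iff v\text{ is a trap, or $v$ is safe and has a child in }L_n,\\
v\in L_{n+1}&\iff v\text{ is a target, or $v$ is safe and all its children are in }W_n.
\end{aligned}
\end{equation}
These sets increase with $n$. The unions $W=\bigcup_nW_n$ and $L=\bigcup_nL_n$ consist of the vertices that are won and lost, respectively, for the player about to move. The remaining vertices form the set $D$ of \emph{drawn} vertices. Let $D_n$ be the complement of $W_n\cup L_n$. The duration $\tau$ of the game from $\phi$, under optimal play, satisfies $\{\tau\ge n\}=\{\phi\in D_n\}$.

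Define
\[
H(x)=q+sG(x),\qquad g(x)=1-H(x),\qquad g^{(2)}=g\circ g.
\]
The decreasing function $g$ has a unique fixed point $\alpha$, and $0<\alpha<1$. By \cite[Theorem 1.2]{KPRS}, $\Prob[\phi\in D]=0$ if and only if $\alpha$ is the only fixed point of $g^{(2)}$ in $[0,1]$. In that case $\Prob[\phi\in W]=\alpha$, and $g^{(2)}(x)-x$ is positive to the left of $\alpha$ and negative to its right. It follows that
\[
\theta:=H'(\alpha)\le1 .
\]

\begin{defn}
The game is \emph{draw-free} if $\Prob[\phi\in D]=0$. It is \emph{critical} if it is draw-free and $\theta=1$.
\end{defn}

On $T_d$, the equation $g(\alpha)=\alpha$ gives $\theta(1+\theta/d)^{d-1}=ds(1-q)^{d-1}$. Hence the game is critical exactly when equality holds in \eqref{eq:regular}. For Poisson$(\lambda)$ offspring it gives $\theta e^\theta=s\lambda e^{-\lambda q}$. This game is draw-free when $s\lambda e^{-\lambda q}\le e$ by \cite[Theorem 1.4]{KPRS}, so it is critical exactly when $s\lambda e^{-\lambda q}=e$.

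We now introduce the dynamics. The tree stays fixed. Each vertex carries an independent Poisson clock of rate $1$ and receives a fresh independent label whenever its clock rings. Let $\omega_t$, $t\in\mathbb R$, be the labelled tree at time $t$, with right-continuous labels. This is a stationary reversible Markov process. We write $W(t)$, $D_n(t)$, $\tau(t)$ and so on for the objects computed from $\omega_t$, and we set
\[
E_v=\{t:v\in D(t)\},\qquad \mathcal E=\bigcup_vE_v .
\]
For a draw-free game, $\mathcal E$ almost surely has Lebesgue measure $0$. Its elements are the \emph{exceptional times}. Throughout, $\Prob$ is the completed joint law of the tree and the dynamics.

\subsection{The main results of this paper}

\begin{theorem}\label{thm:main}
Suppose that the game is draw-free.
\begin{enumerate}
\item\label{main_1} If $\theta<1$, then $\E[\tau]<\infty$. Almost surely $\mathcal E=\emptyset$, and the winner of the game from $\phi$ changes only finitely often in each bounded interval of time.
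\item\label{main_2} If $\theta=1$, then $\E[\tau]=\infty$, and $T_\chi$ is infinite with positive probability. Almost surely on this event, $\mathcal E\cap J$ has Hausdorff dimension $1/2$ for every interval $J$ of positive length. Moreover, each of the following has positive probability: $E_\phi\cap[0,1]$ has Hausdorff dimension $1/2$; the winner of the game from $\phi$ changes infinitely often during $[0,1]$.
\item\label{main_3} If $\theta=1$, then almost surely, for every $t\in\mathcal E$, the set $D(t)$ is a single ray $v_0,v_1,v_2,\ldots$, where $v_{i+1}$ is a child of $v_i$.
\end{enumerate}
\end{theorem}

Part \eqref{main_3} says that in an exceptional draw, each player has exactly one move that does not lose, at every turn.

\begin{remark}
In the \emph{bond percolation game} of \cite{KPRS}, the labels sit on the edges. Transfer the label of each edge to its endpoint farther from the root. The bond game from $v$ is then drawn if and only if $v$ has a child in $D$ and no child in $L$. The two games therefore have the same set $\mathcal E$, and the assertions of Theorem~\ref{thm:main} about $\mathcal E$ and about the single ray hold for the bond game too.
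\end{remark}

For a critical game, put
\begin{equation}\label{eq:constants}
\gamma=H''(\alpha),\qquad \rho=p(1-p)G(\alpha)+q(1-q)(1-G(\alpha)),\qquad \kappa=2\rho/\gamma .
\end{equation}
These constants are positive (for $\gamma$, see Lemma~\ref{lem:static}). For a compact set $\Gamma\subset\mathbb R$, let $\Capa_{1/2}(\Gamma)$ be the reciprocal of the infimum of $\iint|t-t'|^{-1/2}\mu(dt)\mu(dt')$ over probability measures $\mu$ on $\Gamma$. Let $\mathcal H^{1/2}_\infty(\Gamma)$ be the infimum of $\sum_i|I_i|^{1/2}$ over countable covers of $\Gamma$ by intervals $I_i$.

\begin{theorem}\label{thm:hitting}
For a critical game, there are constants $0<c<C<\infty$ such that every compact $\Gamma\subset[0,1]$ satisfies
\[
c\Capa_{1/2}(\Gamma)\le\Prob[E_\phi\cap\Gamma\ne\emptyset]\le C\,\mathcal H^{1/2}_\infty(\Gamma).
\]
In particular, $\Prob[E_\phi\cap[0,t]\neq\emptyset]$ is of order $\sqrt t$ as $t\downarrow0$. Moreover, the probability that the games from $\phi$ at times $0$ and $t$ have different winners is asymptotic to $2\sqrt{\kappa t}$.
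\end{theorem}

Our last result concerns how close the game is to a draw. Let
\[
a_n=\Prob[\phi\in W\setminus W_n],\qquad b_n=\Prob[\phi\in L\setminus L_n].
\]
Define the \emph{margin of victory} $Y$ to be $a_n$ if $\phi\in W_n\setminus W_{n-1}$, to be $-b_n$ if $\phi\in L_n\setminus L_{n-1}$, and to be $0$ if $\phi\in D$. The sign of $Y$ names the winner. Its absolute value is the probability that the same player wins an independent copy of the game and takes longer to do so.

\begin{theorem}\label{thm:scaling}
There is a c\`adl\`ag process $(Z_t)_{t\ge0}$ with $Z_0=0$, whose law does not depend on $\chi$, $p$ or $q$, with the following properties.
\begin{enumerate}
\item For any critical game, put $\eps_n=\frac12\Prob[\tau\ge n]$. Under $\Prob[\,\cdot\mid\tau(0)\ge n]$, as $n\to\infty$,
\[
\big(\eps_n^{-1}Y(\eps_n^2t/\kappa)\big)_{t\ge0}\ \longrightarrow\ (\xi+Z_t)_{t\ge0}
\]
in distribution, in the Skorokhod $J_1$ topology on every interval $[0,t_*]$. Here $\xi$ is uniform on $[-1,1]$ and independent of $Z$.
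\item The process $Z$ has stationary increments, and $(Z_{c^2t})_{t\ge0}$ has the law of $(cZ_t)_{t\ge0}$ for every $c>0$. For $t>0$, the density of $Z_t$ is
\begin{equation}\label{eq:student}
\frac{2t}{(z^2+4t)^{3/2}},\qquad z\in\mathbb R .
\end{equation}
\end{enumerate}
In particular, for every critical game and every $t\ge0$,
\begin{equation}\label{eq:decorrelation}
\lim_{n\to\infty}\Prob\big[\tau(\eps_n^2t/\kappa)\ge n\ \big|\ \tau(0)\ge n\big]=\sqrt{1+t}-\sqrt t .
\end{equation}
\end{theorem}

So $Z$ scales like Brownian motion, although $Z_t/\sqrt{2t}$ has Student's distribution with two degrees of freedom and infinite variance. None of these theorems requires a condition on the order to which $g^{(2)}(x)-x$ vanishes at $\alpha$.

\subsection{Motivations and brief review of the literature}
The static theory on which we build is due to Holroyd and Martin \cite{HM}, for games on GW trees without labels, and to Karmakar, Podder, Roy and Sadhukhan \cite{KPRS}, for percolation games. The former relate the type of phase transition to the expected length of the game. The latter prove that the expected duration of a draw-free game is finite when $\theta<1$ \cite[Theorem 1.7]{KPRS}. The assertions about $\E[\tau]$ in Theorem~\ref{thm:main} are of this static kind. We include them because they identify which games have exceptional times.

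Dynamical percolation was introduced by H\"aggstr\"om, Peres and Steif \cite{HPS}; see \cite{Steif} for a survey. Their criterion for spherically symmetric trees rules out exceptional times on regular trees. It produces such times when the level sizes carry suitable polynomial corrections, and the dimension then depends on the correction. General trees are treated further in \cite{Kh}. For critical site percolation on the triangular lattice, exceptional times exist \cite{SS} and have dimension $31/36$ \cite{GPS}. We know of no earlier work on exceptional times for percolation games.

Two of our tools come from this literature. One is the second moment method for producing exceptional times. The other is the use of reversibility to exclude finite non-empty sets of exceptional times, which goes back to \cite{HPS}. However, upper bounds for percolation usually rest on a comparison with a slightly supercritical model. That comparison is not available here, since a draw is not a monotone event in the labels. We use a cancellation instead: two children that are winning at disjoint sets of times never make their parent losing.

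Finally, running several coupled copies of a recursion on one tree is the method of Aldous and Bandyopadhyay \cite{AB} for studying endogeny; see \cite{MSS} for the equations with many copies, and \cite{JPS,MS} for endogeny in tree automata and minimax games. The fixed point equation that characterizes $Z$ resembles the equations for random and/or trees in \cite{CFGG}.

We do not treat parameters at which the probability of draw is positive. We also leave open whether the capacity bound in Theorem~\ref{thm:hitting} is sharp for every $\Gamma$.

\subsection{Organization of the paper}
The recurrence relations are set up in \S\ref{sec:recurrence}, where part \eqref{main_1} of Theorem~\ref{thm:main} is also proved. In \S\ref{sec:short} we bound the probability of a draw during a short interval. In \S\ref{sec:two} we estimate correlations between two times, and deduce Theorem~\ref{thm:hitting} and part \eqref{main_2} of Theorem~\ref{thm:main}. Part \eqref{main_3} is proved in \S\ref{sec:ray}, and Theorem~\ref{thm:scaling} in \S\ref{sec:scaling}.

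The game is assumed to be draw-free from now on, and critical from \S\ref{sec:short} onwards. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\chi,p,q$ and may change from line to line.

\section{The dynamical game on the rooted Galton-Watson tree}\label{sec:recurrence}

\subsection{Recurrence relations at a fixed time}
Put $W_\infty=W$ and $L_\infty=L$. For $n\in\mathbb N_0\cup\{\infty\}$, we call $W_n$ and the complement $L_n^c$ the \emph{cuts of index $n$}. The cuts are totally ordered:
\[
W_0\subset W_1\subset\cdots\subset W\subset L^c\subset\cdots\subset L_1^c\subset L_0^c .
\]
Define the \emph{successor} $U^+$ of a cut $U$ by $(W_n)^+=L_{n+1}^c$ and $(L_n^c)^+=W_{n+1}$. Both lines of \eqref{eq:rules} then read
\begin{equation}\label{eq:successor}
v\in U^+\iff v\text{ is a trap, or $v$ is safe and has a child outside }U .
\end{equation}
This holds for the index $\infty$ too, because the tree is locally finite. Writing $\pi(U)=\Prob[\phi\in U]$, we obtain $\pi(U^+)=g(\pi(U))$. Since $\pi(W_n)=\alpha-a_n$ and $\pi(L_n^c)=\alpha+b_n$, this means that
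\begin{equation}\label{eq:ab}
b_{n+1}=H(\alpha)-H(\alpha-a_n),\qquad a_{n+1}=H(\alpha+b_n)-H(\alpha).
\end{equation}
The sequences $a_n$ and $b_n$ are positive and non-increasing, and they tend to $0$. We put $d_n=a_n+b_n=\Prob[\tau\ge n]$.

\begin{lemma}\label{lem:static}
Suppose that the game is critical.
\begin{enumerate}[(a)]
\item We have $\gamma>0$, and $T_\chi$ is infinite with positive probability.
\item There is an interval $V=[\alpha-r_0,\alpha+r_0]\subset(0,1)$, with $r_0>0$, on which $\frac12\le H'\le2$, $\frac\gamma2\le H''\le2\gamma$ and $(g^{(2)})'\le1$.
\item We have $0\le a_{n+1}^{-2}-a_n^{-2}\le C$ and $0\le b_{n+1}^{-2}-b_n^{-2}\le C$. Consequently $a_n\sim b_n$, $d_n/d_{n+1}\le1+Cd_n^2$ and $\E[\tau]=\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $G'(\alpha)=1/s>1$, the mean of $\chi$ exceeds $1$, and $\chi$ charges $\{2,3,\ldots\}$. This gives (a).

The function $g^{(2)}(x)-x$ is analytic near $\alpha$, and its sign changes there from positive to negative. Its leading Taylor term therefore has odd degree and a negative coefficient, so its derivative is non-positive near $\alpha$. The rest of (b) follows by continuity.

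As $g'(\alpha)=-1$, the first two derivatives of $g^{(2)}$ at $\alpha$ are $1$ and $0$. Hence $0\le a_n-a_{n+1}\le a_n-a_{n+2}=O(a_n^3)$, and likewise for $b_n$. This bounds the increments in (c). It follows that $a_n/a_{n+1}$ and $b_n/b_{n+1}$ are at most $1+Cd_n^2$, and that $a_n\ge c(n+1)^{-1/2}$. Finally, $b_{n+1}/a_n\to1$ by \eqref{eq:ab}, and $\E[\tau]=\sum_{n\ge1}d_n$.
\end{proof}

\subsection{Recurrence relations on an interval of time}
Whether $v$ lies in a cut of finite index depends on finitely many labels. The indicator of this event is thus a right-continuous step function of time. Put $E_{v,n}=\{t:v\in D_n(t)\}$.

\begin{lemma}\label{lem:closed}
Almost surely, whenever a clock rings at a time $t$, neither $\omega_t$ nor $\omega_{t-}$ has a drawn vertex. Consequently, $E_v=\bigcap_n\overline{E_{v,n}}$ for every $v$, and $E_v$ is closed.
\end{lemma}

\begin{proof}
Given the tree and the clocks, there are countably many ring times. The labels just before and just after each of them have the static law. This proves the first assertion. If $t\in\overline{E_{v,n}}$ for all $n$, then $v$ is drawn in $\omega_t$ or in $\omega_{t-}$. So $t$ is not a ring time, $\omega_t=\omega_{t-}$, and $t\in E_v$.
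\end{proof}

For a cut $U$ and $\delta>0$, define
\[
\up_\delta(U)=\Prob[\phi\in U(t)\text{ for some }t\in[0,\delta]],\qquad
\lo_\delta(U)=\Prob[\phi\in U(t)\text{ for all }t\in[0,\delta]].
\]
For cuts $A\subset B$, say that $v$ \emph{crosses $(A,B)$ during} a compact interval $I$ if $v\in A(t)$ and $v\notin B(t')$ for some $t,t'\in I$, in either order. Let $f_\delta(A,B)$ be the probability that $\phi$ crosses $(A,B)$ during $[0,\delta]$.

\begin{lemma}\label{lem:cross}
Suppose that $v$ crosses $(B^+,A^+)$ during $I$ and that its label is constant on $I$. Then $v$ is safe, some child of $v$ crosses $(A,B)$ during $I$, and every child of $v$ lies in $A$ at some time in $I$. Consequently,
\begin{equation}\label{eq:cross}
f_\delta(B^+,A^+)\le\delta+H'(\up_\delta(A))\,f_\delta(A,B),
\end{equation}
where the last term is read as $0$ if $f_\delta(A,B)=0$.
\end{lemma}

\begin{proof}
By \eqref{eq:successor}, $v$ is neither a trap nor a target. At a time when $v\notin A^+$, all its children are in $A$. At a time when $v\in B^+$, one of them is outside $B$. This proves the first assertion. The clock of $\phi$ rings during $[0,\delta]$ with probability at most $\delta$, and a union bound over the crossing child contributes $s\sum_m\chi(m)\,m\,\up_\delta(A)^{m-1}f_\delta(A,B)$.
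\end{proof}

\subsection{Proof of part (\ref{main_1}) of Theorem~\ref{thm:main}}
Let $\theta<1$. By \eqref{eq:ab}, $d_n$ decays exponentially, so $\E[\tau]<\infty$.

If $\phi\in L(0)$, then $\phi\in L_n(0)$ for some $n$, and this persists for a positive time. Hence $\up_\delta(L^c)\to\alpha$ as $\delta\downarrow0$. A drawn vertex is safe, has a drawn child, and has no child in $L$. So $\beta=\Prob[E_\phi\cap[0,\delta]\ne\emptyset]$ satisfies
\[
\beta\le(s+\delta)\,G'(\up_\delta(L^c))\,\beta .
\]
The coefficient of $\beta$ on the right tends to $\theta$ as $\delta\downarrow0$, so $\beta=0$ for small $\delta$. By stationarity and the branching property, $\mathcal E=\emptyset$ almost surely. By Lemma~\ref{lem:closed} and compactness, each bounded interval is then disjoint from some $E_{\phi,n}$. On that interval the winner is determined by finitely many labels, so it changes finitely often. \qed

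\section{The probability of a draw during a short interval}\label{sec:short}
Recall that the game is critical from here on. The next lemma supplies all our upper bounds over continuous time.

\begin{lemma}\label{lem:osc}
There are constants $M$, $n_0$ and $\delta_0>0$ such that every cut $U$ of index at least $n_0$, including those of index $\infty$, satisfies
\begin{equation}\label{eq:osc}
\up_\delta(U)\le\pi(U)+M\sqrt\delta\qquad\text{for all }0<\delta\le\delta_0 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: two inequalities.} Let $U$ be a cut with $\pi(U)<1$, and put $\Delta=\up_\delta(U)-\up_{\delta/2}(U)$. We claim that
\begin{align}
\up_\delta(U^+)&\le g(\lo_\delta(U))+\delta,\label{eq:step_a}\\
\lo_\delta(U^+)&\ge g(\up_\delta(U))+H''(\pi(U))\,\Delta^2-\delta .\label{eq:step_b}
\end{align}
Suppose that the clock of $\phi$ does not ring during $[0,\delta]$. If $\phi$ is a target, or is safe with all its children in $U$ throughout $[0,\delta]$, then $\phi$ is never in $U^+$ during $[0,\delta]$. This proves \eqref{eq:step_a}.

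For \eqref{eq:step_b}, note that $1-\lo_\delta(U^+)\le\delta+q+s\Prob[\mathcal A]$, where $\mathcal A$ is the event that all children of $\phi$ are in $U$ at one common time in $[0,\delta]$. This event is contained in the event $\mathcal A'$ that each child is in $U$ at some time in $[0,\delta]$, and $\Prob[\mathcal A']=G(\up_\delta(U))$. For an ordered pair $(u,u')$ of distinct children, consider the event that
\begin{itemize}
\item $u$ is in $U$ at some time in $[0,\delta]$, but at no time in $[\delta/2,\delta]$;
\item $u'$ is in $U$ at some time in $[0,\delta]$, but at no time in $[0,\delta/2]$;
\item every other child is in $U$ at time $\delta/2$.
\end{itemize}
These events are pairwise disjoint and lie in $\mathcal A'\setminus\mathcal A$. By stationarity, each of the first two conditions has probability $\Delta$. Hence $\Prob[\mathcal A'\setminus\mathcal A]\ge G''(\pi(U))\Delta^2$, and \eqref{eq:step_b} follows.

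\emph{Step 2: cuts of fixed index.} For each cut $U$ of finite index, $f_\delta(U,U)=O(\delta)$ as $\delta\downarrow0$, with a constant depending on $U$. This is trivial for index $0$. It passes from $U$ to $U^+$ by \eqref{eq:cross}. Indeed, if $\pi(U)<1$, then $H'(\up_\delta(U))$ stays bounded as $\delta\downarrow0$. If $\pi(U)=1$, then $f_\delta(U,U)=0$ by right-continuity. In particular,
\[
e_U(\delta):=\up_\delta(U)-\pi(U)\le f_\delta(U,U)=O(\delta).
\]

\emph{Step 3: induction on the index, for all $\delta$ at once.} Take $V$ and $r_0$ from Lemma~\ref{lem:static}. Choose $n_0$ so that $|\pi(U)-\alpha|\le r_0/2$ for all cuts of index at least $n_0$. Choose $M$ so that $\frac\gamma4(M/10)^2\ge3$. Then choose $\delta_0$ so that, for all $\delta\le\delta_0$,
\[
3\delta\le\tfrac1{10}M\sqrt\delta,\qquad 2M\sqrt\delta+\gamma M^2\delta+\delta\le r_0/2,
\]
and \eqref{eq:osc} holds for the four cuts of index $n_0$ or $n_0+1$. The last requirement can be met by Step 2.

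Assume \eqref{eq:osc} for a cut $U$ of finite index at least $n_0$. We prove it for $U^{++}$. Since $0\le\Delta\le M\sqrt\delta$, the numbers $\up_\delta(U)$, $g(\up_\delta(U))$, $g(\up_\delta(U))+\frac\gamma2\Delta^2$ and $g(\up_\delta(U))+\frac\gamma2\Delta^2-\delta$ all lie in $V$. So \eqref{eq:step_a} and \eqref{eq:step_b} give
\[
\up_\delta(U^{++})\le g\Big(g(\up_\delta(U))+\frac\gamma2\Delta^2-\delta\Big)+\delta\le g^{(2)}(\up_\delta(U))-\frac\gamma4\Delta^2+3\delta .
\]
Now $(g^{(2)})'\le1$ on $V$ and $\pi(U^{++})=g^{(2)}(\pi(U))$. Therefore
\begin{equation}\label{eq:key}
e_{U^{++}}(\delta)\le e_U(\delta)-\frac\gamma4\big(e_U(\delta)-e_U(\delta/2)\big)^2+3\delta .
\end{equation}
If $e_U(\delta)\le\frac9{10}M\sqrt\delta$, the right side is at most $M\sqrt\delta$. Otherwise, the hypothesis at $\delta/2$ gives
\[
e_U(\delta)-e_U(\delta/2)\ge\big(\tfrac9{10}-\tfrac1{\sqrt2}\big)M\sqrt\delta\ge\tfrac1{10}M\sqrt\delta,
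\]
and the right side of \eqref{eq:key} is at most $e_U(\delta)\le M\sqrt\delta$. This completes the induction.

The cuts of index $\infty$ are covered because $W\subset L^c\subset L_n^c$ and $\pi(L_n^c)\to\alpha=\pi(W)=\pi(L^c)$.
\end{proof}

Since $W=(L^c)^+$, inequalities \eqref{eq:step_b} and \eqref{eq:osc} give $\lo_\delta(W)\ge\alpha-2M\sqrt\delta-\delta$ for $\delta\le\delta_0$. A root that is drawn at some time is then outside both $L$ and $W$. Hence
\begin{equation}\label{eq:hit}
\Prob[E_\phi\cap[0,\delta]\ne\emptyset]\le\up_\delta(L^c)-\lo_\delta(W)\le C\sqrt\delta .
\end{equation}
After enlarging $C$, this holds for all $\delta>0$.

\section{The game at two different times}\label{sec:two}

\subsection{Recurrence relations for the correlations}
Let $h(t)=\Prob[\phi\in W(0)\cap L(t)]$. By stationarity, $h(t)$ also equals $\Prob[\phi\in L(0)\cap W(t)]$.

\begin{lemma}\label{lem:h}
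We have $h(t)\sim\sqrt{\kappa t}$ as $t\downarrow0$, and $c\sqrt t\le h(t)\le C\sqrt t$ for $0<t\le1$.
\end{lemma}

\begin{proof}
Write $h=h(t)$. The root is in $W$ at both times with probability $\alpha-h$, and in $L$ at both times with probability $H(\alpha)-h$. Its labels at the two times are equal if its clock has not rung, and independent otherwise. Thus
\[
H(\alpha)-h=e^{-t}H(\alpha-h)+(1-e^{-t})\big\{q^2+2qsG(\alpha)+s^2G(\alpha-h)\big\}.
\]
Equivalently,
\begin{equation}\label{eq:h}
H(\alpha-h)-H(\alpha)+h=(1-e^{-t})R(h),
\end{equation}
where $R(h)=H(\alpha-h)-q^2-2qsG(\alpha)-s^2G(\alpha-h)$. The function $R$ is continuous, and $R(0)=q(1-q)+s(p-q)G(\alpha)=\rho$. Since $H'(\alpha)=1$, the left side of \eqref{eq:h} is at most $\gamma h^2/2$, and is asymptotic to $\gamma h^2/2$ as $h\downarrow0$. Also $h(t)\le\up_t(L^c)-\alpha\to0$. This gives the asymptotics and the upper bound. For the lower bound, either $R(h)\ge\rho/2$, in which case $\gamma h^2\ge(1-e^{-t})\rho$, or $h$ exceeds a positive constant.
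\end{proof}

As $H''$ is positive and non-decreasing on $(0,1)$, the constant $c_0=H''(\alpha/2)/2$ is positive and satisfies
\begin{equation}\label{eq:contraction}
H'(\alpha-h/2)\le1-c_0h\qquad\text{for }0\le h\le\alpha .
\end{equation}

\begin{lemma}\label{lem:two}
For all $n\ge0$ and $0<t\le1$, we have $\Prob[\phi\in D_n(0)\cap D_n(t)]\le Cd_n^2\,t^{-1/2}$.
\end{lemma}

\begin{proof}
Write the left side as $r_nd_n^2$, and put $h=h(t)$. Let
\[
m_n=\Prob[\phi\notin L_n(0)\cup L_n(t)]\le\alpha-h+2b_n .
\]
If $\phi\in D_{n+1}(0)\cap D_{n+1}(t)$, then $\phi$ is safe at time $0$, it has children $u\in D_n(0)$ and $u'\in D_n(t)$, and none of its children is in $L_n(0)\cup L_n(t)$. Separating the cases $u=u'$ and $u\ne u'$, we get
\[
r_{n+1}d_{n+1}^2\le H'(m_n)\,r_nd_n^2+H''(m_n)\,d_n^2 .
\]
Let $\eta\le1/4$ be a small positive constant. If $d_n\le\eta h$, then $m_n\le\alpha-h/2$. By \eqref{eq:contraction} and Lemma~\ref{lem:static}(c),
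\[
r_{n+1}\le(1+C\eta^2h^2)^2\big\{(1-c_0h)r_n+\gamma\big\}\le(1-c_0h/2)r_n+2\gamma,
\]
provided that $\eta$ is small enough. If $d_n>\eta h$, then $r_{n+1}\le1/d_{n+1}\le C/(\eta h)$. Since $r_0=1$, induction gives $r_n\le C/h$ for all $n$. Lemma~\ref{lem:h} finishes the proof.
\end{proof}

Let $\mathcal C_{t,\delta}$ be the event that the games from $\phi$ at times $t$ and $t+\delta$ have different winners. It has probability $2h(\delta)$.

\begin{lemma}\label{lem:four}
For all small $\delta$ and all $t\in[\delta,1]$, we have $\Prob[\mathcal C_{0,\delta}\cap\mathcal C_{t,\delta}]\le C\delta\,t^{-1/2}$.
\end{lemma}

\begin{proof}
Call this probability $\beta$. If $h(t)<4h(\delta)$, then $\beta\le2h(\delta)\le8h(\delta)^2/h(t)$, which suffices. So let $h(t)\ge4h(\delta)$.

Suppose that $\mathcal C_{r,\delta}$ occurs and the clock of $\phi$ does not ring in $(r,r+\delta]$. Then, almost surely, $\phi$ is safe, the same event occurs for some child, and every child is in $W(r)\cup W(r+\delta)$. A given child has the last property for both $r=0$ and $r=t$ with probability at most $\alpha-h(t)+2h(\delta)\le\alpha-h(t)/2$.

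We distinguish four cases: no ring, with one child responsible for both changes; no ring, with two different children; a ring in one of the two intervals; and rings in both. They give
\[
\beta\le H'(\alpha-h(t)/2)\,\beta+Ch(\delta)^2+C\delta h(\delta)+\delta^2 .
\]
By \eqref{eq:contraction} and Lemma~\ref{lem:h}, $\beta\le C\delta/h(t)\le C\delta t^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hitting}}
The upper bound follows from \eqref{eq:hit} and stationarity, and the last assertion follows from Lemma~\ref{lem:h}. For the lower bound, let $\mu$ be a probability measure on $\Gamma$, and define the random measure
\begin{equation}\label{eq:mu}
\mu_n(dt)=d_n^{-1}\,\mathbf 1\{\phi\in D_n(t)\}\,\mu(dt).
\end{equation}
Its total mass $|\mu_n|$ has mean $1$. By Lemma~\ref{lem:two}, $\E[|\mu_n|^2]\le C\iint|t-t'|^{-1/2}\mu(dt)\mu(dt')$. Applying the Cauchy-Schwarz inequality and optimizing over $\mu$, we obtain $\Prob[E_{\phi,n}\cap\Gamma\ne\emptyset]\ge c\Capa_{1/2}(\Gamma)$ for all $n$. The compact sets $\overline{E_{\phi,n}}\cap\Gamma$ decrease to $E_\phi\cap\Gamma$ by Lemma~\ref{lem:closed}, so the bound passes to the limit. \qed

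\subsection{Proof of part (\ref{main_2}) of Theorem~\ref{thm:main}}
The first sentence is contained in Lemma~\ref{lem:static}.

By \eqref{eq:hit}, the expected number of intervals $[(i-1)/m,i/m]$, $1\le i\le m$, that meet $E_\phi$ is at most $C\sqrt m$. By Fatou's lemma, $E_\phi\cap[0,1]$ almost surely has finite $\frac12$-dimensional Hausdorff measure. Taking a countable union over vertices and unit intervals gives $\dim\mathcal E\le1/2$.

For the lower bound, let $J$ be a compact interval with $0<|J|\le1$, and take $\mu$ in \eqref{eq:mu} to be uniform on $J$. Put $K(t)=t^{-1/2}\log^{-2}(2/t)$ for $0<t\le1$, and $K(0)=\infty$. Since $\int_0^1K(t)t^{-1/2}dt<\infty$, Lemma~\ref{lem:two} shows that the energies $\iint K(|t-t'|)\mu_n(dt)\mu_n(dt')$ have bounded means. The variables $|\mu_n|$ have mean $1$ and bounded second moments. By the Paley-Zygmund and Markov inequalities, there are $c_J,C_J>0$ such that, for each $n$, with probability at least $c_J$ we have $\frac12\le|\mu_n|\le C_J$ and the energy of $\mu_n$ is at most $C_J$.

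With probability at least $c_J$, this happens for infinitely many $n$. A weak subsequential limit along such $n$ is a non-zero measure, which is carried by $E_\phi\cap J$ by Lemma~\ref{lem:closed}. By lower semicontinuity it has finite energy for $K$, and hence for $|t-t'|^{-a}$ whenever $0<a<1/2$. A set carrying such a measure has dimension at least $a$ \cite[Theorem 4.27]{MP}. Therefore
\[
\Prob[\dim(E_\phi\cap J)=1/2]\ge c_J .
\]
Given that a generation has $m$ vertices, the probability that none of them satisfies $\dim(E_v\cap J)=1/2$ is at most $(1-c_J)^m$. The generation sizes tend to infinity almost surely on the event that $T_\chi$ is infinite. So $\dim(\mathcal E\cap J)=1/2$ almost surely on this event. It remains to let $J$ range over intervals with rational endpoints.

Finally, let $S_m=\sum_{i=0}^{m-1}\mathbf 1_{\mathcal C_{i/m,1/m}}$. Lemmas~\ref{lem:h} and~\ref{lem:four} give $\E[S_m]\ge c\sqrt m$ and $\E[S_m^2]\le Cm$ for large $m$. By the Paley-Zygmund inequality, $S_m$ is unbounded with positive probability. On that event the winner changes infinitely often during $[0,1]$. \qed

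\section{The shape of a draw at an exceptional time}\label{sec:ray}
We prove part \eqref{main_3} of Theorem~\ref{thm:main}. Name the potential vertices of $T_\chi$ by finite words of positive integers, and put $E_v=\emptyset$ if $v$ is absent. Fix words $u$ and $v$, neither of which is an ancestor of the other or equal to it, and let $\mathcal Z=E_u\cap E_v$.

It suffices to show that $\mathcal Z=\emptyset$ almost surely. Indeed, any two vertices that are drawn at the same time are then comparable in the ancestral order. Every drawn vertex has a drawn child, so a non-empty $D(t)$ must be a ray.

Given that $u$ and $v$ are present, $E_u$ and $E_v$ are independent copies of $E_\phi$. By \eqref{eq:hit}, $\mathcal Z$ meets a given interval of length $1/m$ with probability at most $C/m$. Fatou's lemma shows that $\mathcal Z$ is almost surely locally finite. Following the idea of \cite{HPS}, we now use reversibility to show that it is empty.

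Let $\zeta$ be the first point of $\mathcal Z$ in $[0,\infty)$. Let $\zeta_n$ be the first $t\ge0$ with $u,v\in D_n(t)$. Either may be infinite. By Lemma~\ref{lem:closed}, $\zeta_n\uparrow\zeta$. If $\zeta$ is finite, it is almost surely positive and not a ring time, so that $\zeta_n<\zeta$ for all $n$.

Fix $\eta>0$ and put $\psi(\omega_0)=\Prob[\mathcal Z\cap[0,\eta]\ne\emptyset\mid\omega_0]$. Call a rational time $r$ \emph{bad} if $\psi(\omega_r)\le1/2$. Given a finite set of rationals, apply the Markov property at its first bad element in $[\zeta_n,\zeta)$. With conditional probability at least $1/2$, no point of $\mathcal Z$ occurs in the next $\eta$ units of time. Letting the finite set increase to $\mathbb Q$, we obtain
\[
\Prob\big[\zeta_n\le1,\ [\zeta_n,\zeta)\text{ contains a bad time}\big]\le2\Prob[\zeta_n\le1,\ \zeta>\zeta_n+\eta].
\]
The right side tends to $0$. So, almost surely on $\{\zeta\le1\}$, some left neighbourhood of $\zeta$ contains no bad time. By stationarity the same holds with any rational starting time in place of $0$. As $\mathcal Z$ is locally finite, every point of $\mathcal Z$ has a left neighbourhood free of bad times.

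The reversed process $(\omega_{(-t)-})_{t\in\mathbb R}$ has the same law as $(\omega_t)_{t\in\mathbb R}$. Almost surely no clock rings at a rational time, and by Lemma~\ref{lem:closed} reversal turns $\mathcal Z$ into $-\mathcal Z$. Hence every point of $\mathcal Z$ also has a right neighbourhood free of bad times.

Let $r_m$ be the first multiple of $1/m$ strictly after $\zeta$. For $m\ge1/\eta$, the Markov property at $r_m$ gives
\[
\Prob\big[\zeta\le1,\ \mathcal Z\cap(\zeta,\zeta+2\eta]\ne\emptyset\big]\ge\tfrac12\Prob[\zeta\le1,\ r_m\text{ is not bad}].
\]
The right side tends to $\frac12\Prob[\zeta\le1]$ as $m\to\infty$. The left side tends to $0$ as $\eta\downarrow0$, since $\mathcal Z$ is locally finite. Thus $\Prob[\zeta\le1]=0$, and $\mathcal Z=\emptyset$ almost surely by stationarity. \qed

\section{The scaling limit of the margin of victory}\label{sec:scaling}
The process $Y(t)$ is c\`adl\`ag, being the uniform limit of the step functions $Y(t)\mathbf 1\{\tau(t)<n\}$.

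Fix $x\in\mathbb R$, and let $\eps>0$ be small. There is a cut $U_0(x)$ such that $Y>\eps x$ if and only if $\phi\in U_0(x)$. For $x>0$ it is $W_n$, with $n$ the last index such that $a_n>\eps x$. For $x=0$ it is $W$. For $x<0$ it is $L_n^c$, with $n$ the last index such that $b_n\ge\eps|x|$. By Lemma~\ref{lem:static}(c), its index is at least of order $\eps^{-2}$. We may therefore define cuts $U_j(x)$, for $0\le j\le\eps^{-3/2}$, by $U_{j+1}(x)^+=U_j(x)$. Uniformly in these $j$,
\begin{equation}\label{eq:levels}
\pi(U_j(x))=\alpha-(-1)^j\eps x+O(\eps^{3/2}).
\end{equation}
For $x>0$ and even $j$, this holds because $a_{n-j}^{-2}=(\eps x)^{-2}+O(j+1)$. The case $x<0$ is the same, and the case $x=0$ is exact. Odd $j$ is handled by applying $g$. In this section, constants implicit in $O(\cdot)$ may depend on the levels and times that have been fixed.

\subsection{Recurrence relations for finitely many times}
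Fix $k\ge2$, times $t_1<\cdots<t_k$ and levels $x_1,\ldots,x_k$. Put $T_i=\eps^2t_i/\kappa$ and $[k]=\{1,\ldots,k\}$. Call a subset of $[k]$ \emph{proper} if it is neither empty nor equal to $[k]$. For a vector $\nu$ indexed by the proper sets, put $|\nu|=\sum_S\nu(S)$ and, for proper $S$,
\[
(\nu\cap\nu)(S)=\sum_{A\cap B=S}\nu(A)\nu(B),\qquad(\nu\cup\nu)(S)=\sum_{A\cup B=S}\nu(A)\nu(B).
\]
The sums run over ordered pairs of proper sets. Let $\sigma(S)=t_{i+1}-t_i$ if $S$ is $\{1,\ldots,i\}$ or $\{i+1,\ldots,k\}$ with $1\le i<k$, and let $\sigma(S)=0$ otherwise. Define
\begin{equation}\label{eq:Q}
Q(\nu)=\tfrac12(\nu\cap\nu+\nu\cup\nu)-|\nu|\,\nu+\sigma .
\end{equation}
The \emph{$j$-th pattern} of a vertex $v$ is the set of $i\in[k]$ such that $v$ lies in $U_j(x_i)$ at time $T_i$. For proper $S$, let $\eps\nu_j(S)$ be the probability that the $j$-th pattern of $\phi$ is $S$.

\begin{lemma}\label{lem:euler}
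The vectors $\nu_j$, $0\le j\le\eps^{-3/2}$, are bounded uniformly in $j$ and in small $\eps$. Uniformly for $j\le\eps^{-3/2}-2$,
\begin{equation}\label{eq:euler}
\nu_j=\nu_{j+2}+\gamma\eps\,Q(\nu_{j+2})+O(\eps^2).
\end{equation}
\end{lemma}

\begin{proof}
The cuts are nested, so by \eqref{eq:levels} the event $\{\phi\in U_j(x_i)\}$ differs from $\{\phi\in W\}$ with probability $O(\eps)$. By Lemma~\ref{lem:h}, the winners at $T_1,\ldots,T_k$ fail to agree with probability $O(\eps)$. Thus $\nu_j=O(1)$. It also follows that the probability $m_j$ that the $j$-th pattern of $\phi$ equals $[k]$ is $\alpha+O(\eps)$.

Let $\Sigma$ be the intersection of the $(j+1)$-th patterns of the children of $\phi$, with $\Sigma=[k]$ if there are none. By \eqref{eq:successor}, $i$ belongs to the $j$-th pattern of $\phi$ exactly when, at time $T_i$, either $\phi$ is a trap, or $\phi$ is safe and $i\notin\Sigma$. We have $\Prob[\Sigma=[k]]=G(\alpha)+O(\eps)$. For $\Sigma$ to be proper, no child can have the empty pattern. Count the children with proper patterns, and use the analyticity of $G$ near $\alpha$. This gives, for proper $S$,
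\[
\Prob[\Sigma=S]=\eps\,G'(m_{j+1})\nu_{j+1}(S)+\tfrac12\eps^2G''(\alpha)(\nu_{j+1}\cap\nu_{j+1})(S)+O(\eps^3).
\]
With probability $1-O(\eps^2)$, the clock of $\phi$ does not ring in $(T_1,T_k]$. In that case the pattern of $\phi$ is the complement $S^c$ if and only if $\phi$ is safe and $\Sigma=S$.

If the clock does ring, we may assume, at the cost of an error $O(\eps^3)$, that it rings once and that $\Sigma\in\{\emptyset,[k]\}$. Suppose that the ring falls in $(T_i,T_{i+1}]$. When $\Sigma=[k]$, each of the patterns $\{1,\ldots,i\}$ and $\{i+1,\ldots,k\}$ arises with probability $p(1-p)$. When $\Sigma=\emptyset$, each arises with probability $q(1-q)$. No other proper pattern is possible. Since $\rho/\kappa=\gamma/2$, we conclude that
\begin{equation}\label{eq:one_step}
\nu_j(S^c)=H'(m_{j+1})\nu_{j+1}(S)+\tfrac12\gamma\eps\big\{(\nu_{j+1}\cap\nu_{j+1})(S)+\sigma(S)\big\}+O(\eps^2).
\end{equation}

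Next, outside an event of probability $O(\eps^2)$, we have $\Sigma=\emptyset$ exactly when some child has the empty pattern. Hence
\[
m_j=g(m_{j+1}+\eps|\nu_{j+1}|)+O(\eps^2)=2\alpha-m_{j+1}-\eps|\nu_{j+1}|+O(\eps^2).
\]
Using this with $j+1$ in place of $j$ gives
\[
H'(m_{j+1})H'(m_{j+2})=1-\gamma\eps|\nu_{j+2}|+O(\eps^2).
\]
By \eqref{eq:one_step} we also have $\nu_{j+1}(S^c)=\nu_{j+2}(S)+O(\eps)$, and so
\[
(\nu_{j+1}\cap\nu_{j+1})(S^c)=(\nu_{j+2}\cup\nu_{j+2})(S)+O(\eps).
\]
As $\sigma(S)=\sigma(S^c)$, two applications of \eqref{eq:one_step} now yield \eqref{eq:euler}.
\end{proof}

\subsection{The fixed point of the limiting recurrence}
Relation \eqref{eq:euler} is a discretization of the differential equation $\dot\nu=Q(\nu)$. In the limit, \eqref{eq:levels} for even $j$ imposes the constraints
\begin{equation}\label{eq:constraint}
\sum_{S\ni i}\nu(S)-\sum_{S\ni l}\nu(S)=x_l-x_i\qquad\text{for all }i,l\in[k].
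\end{equation}

\begin{lemma}\label{lem:unique}
The equation $\dot\nu=Q(\nu)$ has at most one bounded non-negative solution on $(-\infty,0]$ that satisfies \eqref{eq:constraint} throughout. Any such solution is constant.
\end{lemma}

\begin{proof}
We use induction on $k$. Let $k=2$ and $z=x_2-x_1$. Then $\beta=\nu(\{2\})$ takes values in $[\max(0,-z),\infty)$ and satisfies
\[
\dot\beta=t_2-t_1-\beta(\beta+z).
\]
On this half-line, the right side is strictly decreasing and is positive at the left endpoint. Its only zero is $\Phi_{t_2-t_1}(z)$, where
\begin{equation}\label{eq:Phi}
\Phi_t(z)=\tfrac12\big(\sqrt{z^2+4t}-z\big).
\end{equation}
Followed backwards, a solution not at this zero either leaves the half-line or is unbounded.

Now let $k\ge3$. For $J\subset[k]$ with $2\le|J|<k$, define the \emph{projection} of $\nu$ by $\nu^J(S)=\sum_{A\cap J=S}\nu(A)$, for proper subsets $S$ of $J$. For any function $\varphi$ on the subsets of $[k]$ that vanishes at $\emptyset$ and $[k]$,
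\[
\sum_SQ(\nu)(S)\varphi(S)=\frac12\sum_{A,B}\nu(A)\nu(B)\big\{\varphi(A\cap B)+\varphi(A\cup B)-\varphi(A)-\varphi(B)\big\}+\sum_S\sigma(S)\varphi(S).
\]
If $\varphi(A)$ depends only on $A\cap J$, the bracket vanishes whenever $A\cap J$ or $B\cap J$ is $\emptyset$ or $J$. Also, $\sigma^J$ is the vector $\sigma$ associated with the times $(t_i)_{i\in J}$. So projection commutes with $Q$, and it preserves \eqref{eq:constraint}. By induction, all projections of a solution are constant and uniquely determined.

We claim that the vectors all of whose projections vanish are the multiples of $\mathbf e(S)=(-1)^{|S|}$. The projections of $\mathbf e$ clearly vanish. Conversely, take such a vector $\nu$. Assign it values at $\emptyset$ and $[k]$ so that its total mass and the mass of $\{S:1\in S\}$ are both $0$. The projections onto pairs show that $\{S:i\in S\}$ has mass $0$ for every $i$. For $|J|=k-1$, the image of $\nu$ under $S\mapsto S\cap J$ is carried by $\{\emptyset,J\}$, and must therefore vanish. So $\nu(S\cup\{i\})=-\nu(S)$ whenever $i\notin S$, which proves the claim.

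Suppose that a solution exists, and let $\nu^0$ be one of its values. Then every solution lies on the line $\{\nu^0+\beta\mathbf e\}$. Proper sets of both parities exist, so non-negativity restricts $\beta$ to a compact interval $[\beta_-,\beta_+]$. The projections of $Q(\nu^0+\beta\mathbf e)$ vanish. Hence $Q(\nu^0+\beta\mathbf e)=P(\beta)\mathbf e$ for a polynomial $P$ of degree at most $2$, and the equation becomes $\dot\beta=P(\beta)$.

At $\beta_-$ some set of even size has mass $0$, and at $\beta_+$ some set of odd size has mass $0$. By \eqref{eq:Q}, $Q(\nu)(S)\ge0$ whenever $\nu\ge0$ and $\nu(S)=0$. Thus $P(\beta_-)\ge0\ge P(\beta_+)$.

Both inequalities are strict. To see this, let $\nu\ge0$ satisfy $Q(\nu)=0$. By \eqref{eq:Q}, the sets of positive mass, together with $\emptyset$ and $[k]$, form a family that is closed under unions and intersections and contains all initial and final segments of $[k]$. This family contains all singletons, and hence all sets. So no proper set has mass $0$.

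It follows that $P$ has exactly one zero in $[\beta_-,\beta_+]$, and is positive to its left and negative to its right. Followed backwards, a solution not at this zero leaves the interval in finite time.
\end{proof}

For even $j$, place $\nu_j$ at the point $-\gamma\eps j/2$, and interpolate linearly. By Lemma~\ref{lem:euler}, the resulting functions are uniformly bounded and uniformly Lipschitz. Their domains exhaust $(-\infty,0]$ as $\eps\downarrow0$. Subsequential limits exist by the Arzel\`a-Ascoli theorem, and each of them is a solution of the kind described in Lemma~\ref{lem:unique}. We conclude that, for every proper $S$,
\begin{equation}\label{eq:pattern_limit}
\lim_{\eps\downarrow0}\eps^{-1}\Prob\big[\{i:Y(\eps^2t_i/\kappa)>\eps x_i\}=S\big]=\nu_{\mathbf t,\mathbf x}(S),
\end{equation}
where $\nu_{\mathbf t,\mathbf x}$ is the unique non-negative solution of $Q(\nu)=0$ and \eqref{eq:constraint}. These equations do not involve $\chi$, $p$ or $q$. By uniqueness, $\nu_{\mathbf t,\mathbf x}$ is unchanged when a constant is added to all the $t_i$ or to all the $x_i$, and
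\begin{equation}\label{eq:scale}
\nu_{c^2\mathbf t,c\mathbf x}=c\,\nu_{\mathbf t,\mathbf x}\qquad\text{for }c>0 .
\end{equation}

\subsection{Convergence of the finite-dimensional distributions}\label{subsec:fdd}
Let $N^\eps_{\mathbf t}$ be $\eps^{-1}$ times the law of $(\eps^{-1}Y(\eps^2t_i/\kappa))_{i\in[k]}$. This is a measure on $\mathbb R^k$, whose coordinates we call $y_1,\ldots,y_k$. The indicator of a box $\prod_i(x_i,x_i']$ is a signed sum of indicators of sets of the form $\{y_1>z_1,\ y_2\le z_2,\ldots,y_k\le z_k\}$. By \eqref{eq:pattern_limit}, the masses of all such boxes converge. So $N^\eps_{\mathbf t}$ converges vaguely to a measure $N_{\mathbf t}$ that does not depend on the game. It is invariant under adding a constant to all coordinates.

By \eqref{eq:levels}, each one-dimensional marginal of $N^\eps_{\mathbf t}$ converges vaguely to Lebesgue measure. By the case $k=2$ of \eqref{eq:pattern_limit}, for $i\neq l$ and $r,z>0$,
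\[
\limsup_{\eps\downarrow0}N^\eps_{\mathbf t}\big(|y_i|<r,\ |y_l|>r+z\big)\le2\Phi_{|t_l-t_i|}(z),
\]
and this tends to $0$ as $z\to\infty$. So no mass escapes to infinity while one coordinate stays bounded. Consequently, the measures $N_{\mathbf t}$ have Lebesgue marginals and are consistent under deletion of coordinates.

Take $t_1=0$. By translation invariance, the image of $N_{\mathbf t}$ under $y\mapsto(y_1,y_2-y_1,\ldots,y_k-y_1)$ is the product of Lebesgue measure and a probability measure. We take the latter as the law of $(Z_{t_2},\ldots,Z_{t_k})$. These laws are consistent, and so they define a process $Z$ with $Z_0=0$. Invariance under time shifts shows that $Z$ has stationary increments, and \eqref{eq:scale} gives its self-similarity. For $\mathbf t=(0,t)$, the box masses show that $N_{\mathbf t}$ has density $\Phi_t''(y_2-y_1)$. Differentiating \eqref{eq:Phi} twice gives \eqref{eq:student}.

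Up to a null set, $\{\tau(0)\ge n\}=\{-b_n<Y(0)<a_n\}$. This event has probability $2\eps_n$, and $a_n\sim b_n\sim\eps_n$ by Lemma~\ref{lem:static}. The conditional law of $(\eps_n^{-1}Y(\eps_n^2t_i/\kappa))_{i\in[k]}$ therefore converges to the restriction of $\frac12N_{\mathbf t}$ to $\{|y_1|<1\}$. This is the law of $(\xi+Z_{t_i})_{i\in[k]}$. In particular, for $t>0$, the limit in \eqref{eq:decorrelation} equals
\[
\tfrac12N_{(0,t)}\big((-1,1)^2\big)=\tfrac12\big\{\Phi_t(2)+\Phi_t(-2)-2\Phi_t(0)\big\}=\sqrt{1+t}-\sqrt t .
\]

\subsection{Tightness, and the proof of Theorem~\ref{thm:scaling}}
For $z>0$, say that $Y$ \emph{crosses the band $(x,x+z)$} during an interval if it takes both a value at most $\eps x$ and a value greater than $\eps(x+z)$ there. Say that it \emph{crosses two given bands in succession} during $[r,r']$ if, for some $r''\in[r,r']$, it crosses the first during $[r,r'']$ and the second during $[r'',r']$. The two bands may coincide.

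\begin{lemma}\label{lem:bands}
Fix $z,\delta>0$ with $8M\sqrt\delta\le z$, and two bands of width $z$. For all sufficiently small $\eps$ and every compact interval $I$ of length $\delta\eps^2$:
\begin{enumerate}[(a)]
\item each of the bands is crossed during $I$ with probability at most $7\delta\eps/(\gamma z)$;
\item the two bands are crossed in succession during $I$ with probability at most $C_z\delta^2\eps$, where $C_z$ depends only on $z,\chi,p,q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the first band be $(x,x+z)$. Let $A_j\subset B_j$ be the cuts $U_j(x)$ and $U_j(x+z)$, listed in increasing order. Then $(A_j,B_j)=(B_{j+1}^+,A_{j+1}^+)$. Put
\[
f_j=f_{\delta\eps^2}(A_j,B_j),\qquad\lambda_j=H'\big(\pi(A_j)+M\sqrt\delta\,\eps\big).
\]
The band is crossed with probability $f_0$. Lemmas~\ref{lem:cross} and~\ref{lem:osc} give $f_j\le\delta\eps^2+\lambda_{j+1}f_{j+1}$. By \eqref{eq:levels}, $\pi(A_j)+\pi(A_{j+1})=2\alpha-\eps z+O(\eps^{3/2})$. So, for small $\eps$, we have $\lambda_j\le2$ and
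\begin{equation}\label{eq:lambda}
\lambda_j\lambda_{j+1}=1-\gamma\eps\big(z-2M\sqrt\delta\big)+O(\eps^{3/2})\le1-\gamma\eps z/2 .
\end{equation}
Hence $f_j\le3\delta\eps^2+(1-\gamma\eps z/2)f_{j+2}$. Iterating, we find for all $j\le\eps^{-3/2}/2$ and small $\eps$ that
\[
f_j\le\frac{6\delta\eps}{\gamma z}+(1-\gamma\eps z/2)^{\eps^{-3/2}/5}\le\frac{7\delta\eps}{\gamma z}.
\]
This proves (a). The corresponding probabilities $\tilde f_j$ for the second band obey the same bound.

Let $F_j$ be the probability that $\phi$ crosses, in succession during $I$, the $j$-th pairs of cuts of the two bands. Apply Lemma~\ref{lem:cross} to each of the two subintervals on which the label of $\phi$ is constant. There are four cases. The label may change in both subintervals, or in just one. If it changes in neither, the two crossings are made by different children or by the same child. Accordingly,
\[
F_j\le(\delta\eps^2)^2+C\delta\eps^2(f_{j+1}+\tilde f_{j+1})+2\gamma f_{j+1}\tilde f_{j+1}+\lambda_{j+1}F_{j+1}.
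\]
For $j+1\le\eps^{-3/2}/2$, the first three terms sum to at most $C_z\delta^2\eps^2$. Iterating with \eqref{eq:lambda} as before proves (b).
\end{proof}

Let $X_n(t)=\eps_n^{-1}Y(\eps_n^2t/\kappa)$ for $t\in[0,t_*]$, under the law $\Prob_n=\Prob[\,\cdot\mid\tau(0)\ge n]$. Then $|X_n(0)|<2$ and $\Prob_n\le\Prob/(2\eps_n)$. By \cite[Theorem 15.3]{Bill}, the sequence $X_n$ is tight in the $J_1$ topology if the variables $\sup|X_n|$ are tight and, for every $z>0$, the probabilities of the following two events vanish on letting first $n\to\infty$ and then $\delta\downarrow0$:
\begin{enumerate}[(i)]
\item the oscillation of $X_n$ on $[0,\delta]$ or on $[t_*-\delta,t_*]$ exceeds $2z$;
\item there are $t\le t'\le t''\le t+\delta$ in $[0,t_*]$ with $|X_n(t')-X_n(t)|>2z$ and $|X_n(t'')-X_n(t')|>2z$.
\end{enumerate}

If $\sup|X_n|>r>2$, then one of the bands $(2,r)$ and $(-r,-2)$ is crossed. For large $r$, Lemma~\ref{lem:bands}(a) gives $\limsup_n\Prob_n[\sup|X_n|>r]\le Ct_*/(r-2)$. So the suprema are tight, and we may restrict attention to $\{\sup|X_n|\le r\}$.

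On this event, any increment larger than $2z$ in absolute value crosses one of finitely many fixed bands $(iz,(i+1)z)$, $i\in\mathbb Z$. By Lemma~\ref{lem:bands}(a), the upper limit of the probability of (i) is $O(\delta)$. For (ii), take $O(1/\delta)$ intervals of length $2\delta$ such that every subinterval of $[0,t_*]$ of length at most $\delta$ lies in one of them. By Lemma~\ref{lem:bands}(b), each contributes $O(\delta^2)$, so the total is again $O(\delta)$.

Thus $X_n$ is tight. By \S\ref{subsec:fdd}, every subsequential limit has the finite-dimensional distributions of $\xi+Z$ on a dense set of times containing $0$ and $t_*$. This extends to all times by right-continuity, because $Z$ is continuous in probability by \eqref{eq:student}. Hence $Z$ has a c\`adl\`ag version, and $X_n$ converges to $\xi+Z$. This completes the proof of Theorem~\ref{thm:scaling}. \qed

\begin{remark}
On the binary tree with $p=1/4$ and $q=0$, we have $g(x)=1-\frac34x^2$, $\alpha=2/3$ and $\kappa=1/9$. Here $a_{n+2}=a_n-\frac98a_n^3+O(a_n^4)$, so that $\eps_n^2\sim8/(9n)$. The rescaled margin is therefore asymptotically $\pm\sqrt{n/\tau}$, with the sign naming the winner. A game that lasts at least $n$ rounds at time $0$ does so again at time $8t/n$ with probability tending to $\sqrt{1+t}-\sqrt t$.
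\end{remark}

\end{document}
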